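# Mixture Proportion Estimation with Hidden Conditionally Independent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence (CI) of two known feature blocks identifies the class priors of two unlabeled datasets without irreducibility. We ask what remains of this fact when the blocks are entangled by an unknown nonlinear bijection. For generic categorical views, and for a residual set of all view densities, the priors remain identifiable and can be estimated without finding the views. For Gaussian classes with a common covariance, the opposite holds: every pair of priors whose implied classes are mutually reducible makes both classes exactly CI after a $C^k$ change of coordinates. The same failure occurs, with measurable coordinates, for generic smooth data on closed manifolds of dimension at least five. These negative results follow from a theorem that writes a large class of compactly supported densities as convolutions of probability densities.

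## 1 INTRODUCTION

Mixture proportion estimation (MPE) seeks the class priors $(\theta,\theta')$ from samples of
$$U=\theta P+(1-\theta)N,\qquad U'=\theta'P+(1-\theta')N,$$
where the class distributions $P$ and $N$ are unknown. These priors are inputs to positive-unlabeled learning and to label noise correction. They are usually identified by assuming irreducibility (Blanchard et al., 2010; Scott et al., 2013), which can fail in practice (Zhu et al., 2023).

Hirose, Narahara and Kanamori (2026) replace irreducibility by independence of two feature blocks, or *views*, given the label. Kanamori et al. (2026) extend this to many classes and search over coordinate pairs, and Lopez et al. (2026) study the case of one known component. In these works, as in latent class analysis (Hui and Walter, 1980; Hall and Zhou, 2003; Allman et al., 2009), the independent variables are observed coordinates.

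Hirose et al. also suggest using their CI statistic as a regularizer in representation learning. This raises a question about their estimator: **if we learn an invertible representation in which both classes are CI, are the resulting priors correct?**

Nonlinear independent component analysis does not answer it. Independence under a single distribution can always be arranged (Hyvärinen and Pajunen, 1999). The identifiability theorem of Khemakhem et al. (2020) needs an observed label with more values than there are sources, and Kivva et al. (2022) assume Gaussian latent classes and a piecewise affine map. Here the label is binary and unobserved, and neither the views nor the map has a prescribed form.

This paper makes the following contributions.

- We prove identifiability under an arbitrary unknown bijection, for generic categorical views and for a residual set of view densities, and give a consistent estimator (Theorems 1–3).
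- We prove that hidden CI excludes no mutually reducible pair of priors for Gaussian classes, or for generic smooth data on closed manifolds of dimension at least five (Theorems 5 and 6).
- On closed manifolds, we show that requiring a differentiable representation leaves only finitely many pairs (Theorem 7).

The main tool is Theorem 4, on the decomposition of probability laws (see Linnik and Ostrovskii, 1977). The factors of special compactly supported laws, such as the uniform, are known (Lewis, 1967). Yulmukhametov (1999) factored every smooth compactly supported function on the line by splitting the zeros of its transform, with no sign condition on the factors. We also split zeros, and our task is to make the factors nonnegative. To our knowledge, Theorem 4 is new.

## 2 PROBLEM SETTING

Let $U\ne U'$ be distributions on a standard Borel space $\mathcal X$. Write $\vartheta=(\theta,\theta')\in\Theta:=\{0\le\theta'\le\theta\le1\}$, and let $\vartheta^*$ be the true pair. A pair with $\theta>\theta'$ determines the classes
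$$P_\vartheta=\alpha_+U+(1-\alpha_+)U',\qquad N_\vartheta=\alpha_-U+(1-\alpha_-)U',$$
where $\alpha_+=\frac{1-\theta'}{\theta-\theta'}$ and $\alpha_-=\frac{-\theta'}{\theta-\theta'}$.

Call $\vartheta$ *feasible* if both measures are nonnegative. Call it *reducible* if, in addition, each dominates a positive multiple of the other. The feasible values of $(\alpha_+,\alpha_-)$ form a rectangle $[1,\bar\alpha]\times[\underline\alpha,0]$, and the reducible ones form $[1,\bar\alpha)\times(\underline\alpha,0]$. Irreducibility selects the corner $(\bar\alpha,\underline\alpha)$.

**Assumption 1 (Hidden views).** There is a Borel map $\phi=(\phi_1,\phi_2)$ into a product of standard Borel spaces, injective outside a $(P+N)$-null set, that sends $P$ to $P_1\otimes P_2$ and $N$ to $N_1\otimes N_2$, where $P_1\neq N_1$ and $P_2\ne N_2$.

We call $\phi$ an *encoder*. A feasible $\vartheta$ is *compatible* if $(P_\vartheta,N_\vartheta)$ satisfies Assumption 1. The encoder may depend on $\vartheta$.

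The encoder can be eliminated with classical notions from the comparison of experiments (Torgersen, 1991). The *standard measure* $\pi(P,N)$ is the law of $dP/d(P+N)$ under $(P+N)/2$. Say that $(P,N)$ *splits* if
$$\pi(P,N)=\pi(P_1\otimes P_2,\,N_1\otimes N_2)\quad\text{for some } P_1\ne N_1,\ P_2\ne N_2.$$
We write $P\sim N$ for mutual absolute continuity, and then call $L=\log dP/dN$ the *score*. Reducibility means that the score is bounded.

**Lemma 1.** *Assumption 1 implies that $(P,N)$ splits. If $P\sim N$, the pair splits exactly when the law of $L$ under $N$ is a convolution of two nondegenerate laws. If also the conditional laws of $X$ given $L$ are atomless, splitting implies Assumption 1.*

Changing $\vartheta$ applies a Möbius map to $e^L$. The question is therefore whether a convolution structure can survive this distortion.

## 3 MIXTURE PROPORTION ESTIMATION WITH HIDDEN VIEWS

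Call two countable sets of positive numbers $\{x_i\}$ and $\{y_j\}$ a *generic pair* if they have at least two and five elements, respectively, and the $y_j$ are algebraically independent over $\mathbb Q(x_1,x_2,\dots)$.

**Theorem 1 (Categorical views).** *Let Assumption 1 hold with $P_i\sim N_i$. Suppose that $dP_1/dN_1$ and $dP_2/dN_2$ are discrete and that their sets of atoms $\{x_i\}$, $\{y_j\}$ form a generic pair.*

*(i) If $\vartheta$ is feasible, $P_\vartheta\sim N_\vartheta$, and $(P_\vartheta,N_\vartheta)$ splits, then $\vartheta=\vartheta^*$.*

*(ii) If $\{y_j\}$ has neither a largest nor a smallest element, the condition $P_\vartheta\sim N_\vartheta$ can be omitted.*

This covers almost every pair of finite categorical views with at least two and five categories. Label-independent noise may be appended to the views before they are entangled. The competing explanation need not be generic, nor have the same numbers of categories.

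The condition $P_\vartheta\sim N_\vartheta$ in (i) excludes anchor sets, and it is needed. If $P$ has a part of mass $\gamma>0$ singular to $N$, the pair always splits: one factor reveals a positive label with probability $\gamma/2$ and is otherwise blank.

The next result needs no such exclusion.

**Theorem 2 (Generic identifiability).** *Fix $\vartheta^*$ with $\theta^*>\theta'^*$. Give the $L^1$ metric to the space of Lebesgue densities $(p_1,n_1,p_2,n_2)$ of two Euclidean views. On a dense $G_\delta$ subset, $\vartheta^*$ is the only feasible pair whose classes split. It is therefore the only compatible pair, whichever bijection hides the views.*

This parallels the theorem of Parthasarathy et al. (1962) that a generic law is indecomposable. Here the true score is a sum by assumption, and all of its distortions must be excluded at once.

We turn to estimation on $\mathcal X=\mathbb R^d$, with sample sizes $n,n'$. For each $i\le\min(n,n')$, let a fair coin select the $i$-th observation of one dataset. On half of the selected points, regress the coin on $X$ by a universally consistent nearest neighbour rule (Stone, 1977). Let $\hat\pi$ be the empirical law of the fitted values on the other half.

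Let $T(\vartheta,\pi_1,\pi_2)$ be the standard measure of the two mixtures generated by priors $\vartheta$ and views with standard measures $\pi_1,\pi_2$. Fix a weakly compact set $\mathcal K$ of standard measures that omits the uninformative one, $\delta_{1/2}$. For example, one may impose a lower bound on $\|P_i-N_i\|_{TV}$ and, if desired, a bound on the scores. With $d_W$ the Wasserstein distance, define
$$\hat\vartheta\in\operatorname*{argmin}_{\vartheta\in\Theta}\ \min_{\pi_1,\pi_2\in\mathcal K}d_W\big(\hat\pi,\,T(\vartheta,\pi_1,\pi_2)\big).$$

**Theorem 3 (Consistency of $\hat\vartheta$).** *Suppose the true classes split with factors in $\mathcal K$, and those of no other feasible pair do. Then $\hat\vartheta\to\vartheta^*$ in probability as $n,n'\to\infty$.*

The estimator uses only a classifier between the two datasets. It never constructs the views.

## 4 NON-IDENTIFIABILITY WITH SMOOTH DATA

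### 4.1 A Factorization Theorem

Let $f$ be a continuous probability density on $\mathbb R$, positive exactly on $(0,\ell)$. Put $\check f(x)=f(\ell-x)$, and write
$$F(s)=\int e^{-sx}f(x)\,dx,\qquad \check F(s)=e^{-\ell s}F(-s)$$
for the two Laplace transforms. We consider two kinds of endpoint behaviour.

**(P) Power edges.** For some $b>2$, the functions $s^bF(s)$ and $s^b\check F(s)$ are bounded on $\operatorname{Re}s\ge0$. They tend to positive constants as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$.

**(LN) Lognormal edges.** The function $f|_{(0,\ell)}$ extends holomorphically to a complex neighbourhood of $[0,\ell]$ slit along $\mathbb R\setminus(0,\ell)$. As $x\to0$ in this domain,
$$f(x)\sim c\,x^{\beta-1}e^{-(\log x)^2/(2v)},\qquad c,v>0,\ \beta\in\mathbb R.$$
The same holds for $\check f$, with the same $v$ and possibly different $c,\beta$.

**Theorem 4 (Positive factorization).** *Assume (P) and let $m=1$, or assume (LN) and let $m\ge1$ be arbitrary. For all sufficiently small $\epsilon>0$,*
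$$f=g_1*\dots*g_m*h,$$
*where the $g_i$ and $h$ are continuous probability densities, positive exactly on $(0,\epsilon)$ and $(0,\ell-m\epsilon)$, respectively. Under (LN), given $k\ge1$, the factors can be taken in $C^k(\mathbb R)$ for all small $\epsilon$.*

The proof selects a sparse set of zeros of $F$ close to those of a known narrow density. It then shows that the narrow factor and the quotient stay positive all the way to their endpoints.

### 4.2 Consequences for MPE

**Theorem 5 (Gaussian classes).** *Let $P\ne N$ be Gaussians on $\mathbb R^d$, $d\ge2$, with a common nonsingular covariance. For every reducible $\vartheta$ and every $k\geq1$, there is a $C^k$ diffeomorphism from $\mathbb R^d$ onto a bounded open box whose $d$ coordinates are independent under both $P_\vartheta$ and $N_\vartheta$. Each coordinate has different means under these two laws.*

Consider the Gaussian experiment of Hirose et al., with classes $\mathcal N(\pm(1,1),I)$ and $\vartheta^*=(0.8,0.2)$. Every pair satisfying $\theta'/\theta<1/4$ and $(1-\theta)/(1-\theta')<1/4$ is compatible. This includes $(1,0)$, which declares both datasets pure. In the corresponding coordinates, the null hypothesis of their CI test holds exactly for both implied classes, and the roots of their moment equation give the wrong priors.

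The phenomenon is not special to Gaussians. Recall that a function is *Morse* if its critical points are nondegenerate.

**Assumption 2.** $\mathcal X$ is a closed connected smooth $d$-manifold, $U$ and $U'$ have smooth positive densities, and $R=dU/dU'$ is Morse.

The Morse condition holds on an open dense set of smooth positive pairs.

**Theorem 6 (Generic smooth data).** *Under Assumption 2 with $d\ge5$, every reducible $\vartheta$ is compatible.*

Theorem 6 assumes no independence in the true classes. For such data, hidden views always exist.

## 5 IDENTIFIABILITY WITH DIFFERENTIABLE ENCODERS

The encoders in Theorem 6 are only measurable. Differentiable encoders preserve critical points, and these restore identifying information.

**Theorem 7 (Finite ambiguity).** *Let Assumption 2 hold, and let $R$ have $J$ critical points. Consider the reducible pairs that admit an encoder which is a $C^2$ diffeomorphism onto a product of closed manifolds.*

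*(i) There are at most $\binom{J-2}{2}$ such pairs.*

*(ii) If $\vartheta^*$ is one of them, and the sets of critical values of its two view likelihood ratios form a generic pair, then it is the only one.*

The proof builds a quadratic equation for $\alpha_\pm$ from four critical points. Gaussian likelihood ratios have no critical points, so this argument is unavailable in the setting of Theorem 5.

## 6 CONCLUSIONS AND DISCUSSIONS

Hidden conditional independence can determine the priors under an arbitrary bijection, but it can also hold for every reducible candidate. An exact CI fit with a learned encoder is therefore not, by itself, evidence that the priors are right.

Several cases remain open. Theorem 1 does not treat two views that both have fewer than five likelihood ratios. Theorem 5 does not treat pairs that retain one Gaussian class, as in the positive-unlabeled setting. Theorem 6 leaves out dimensions two to four, and Theorem 3 gives no rate.

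# Appendix

## A IDENTIFIABILITY WITH HIDDEN VIEWS

### A.1 Proofs for arbitrary encoders

**Proof of Lemma 1.** Injective Borel maps preserve standard measures, which gives the first claim.

For equivalent classes, the standard measure and the score law determine each other. Equivalent products have equivalent factors, and their scores add. Conversely, let the score law be $\mu_1*\mu_2$. Since $E_Ne^L=1$, opposite translations of the factors give $\int e^x\,d\mu_i=1$ for both $i$. Take $N_i=\mu_i$ and $P_i=e^x\mu_i$.

For the last claim, consider any statistic with atomless conditional laws. Embed its sample space in $[0,1]$ and apply the conditional distribution function. Modulo null sets, this identifies the sample point with the statistic and an independent uniform variable. Do this for $L$ on $(\mathcal X,N)$, and for $x_1+x_2$ under the law $\mu_1\otimes\mathrm{Unif}\otimes\mu_2$ of $(x_1,u,x_2)$. Composing gives an encoder $X\mapsto((x_1,u),x_2)$ with $L=x_1+x_2$. Both $N$ and $P=e^LN$ become products. ∎

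**Lemma 2.** *Let $\{x_i\},\{y_j\}$ be a generic pair and $V=\{x_iy_j\}$. Let $M$ be a real Möbius map with $M(V)=\mathcal A\cdot\mathcal B$, where $\mathcal A,\mathcal B\subset(0,\infty)$ each have at least two elements. Then $M$ permutes $\{0,\infty\}$.*

*Proof.* The products $x_iy_j$ are distinct. Call those with a given $j$ a *column*. Since $|V|\ge10$, we may assume $|\mathcal B|\ge4$.

Choose distinct $a_1,a_2\in\mathcal A$ and distinct $b_1,\dots,b_4\in\mathcal B$, and set $r_{kl}=M^{-1}(a_kb_l)$. There are at least five columns, so some column $j$ contains $r_{kl}$ for at most one of the eight index pairs. Let $\mathbb K$ be the field generated by all the $x$'s and all the $y$'s except $y_j$. For three values of $l$, both $r_{1l}$ and $r_{2l}$ lie in $\mathbb K$.

The Möbius map $r\mapsto M^{-1}\big((a_2/a_1)M(r)\big)$ thus sends three distinct points of $\mathbb K$ into $\mathbb K$, so it is defined over $\mathbb K$. It is not the identity. Hence its fixed points $M^{-1}(0)$ and $M^{-1}(\infty)$ lie in $\overline{\mathbb K}\cup\{\infty\}$, and $M$ is a constant multiple of a map $M_0$ defined over $\overline{\mathbb K}$.

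Write $M(x_1y_j)=ab$, and choose $a'\ne a$ in $\mathcal A$ and $b'\ne b$ in $\mathcal B$. In the identity $(ab)(a'b')=(a'b)(ab')$, neither factor on the right equals $ab$. Collecting the factors from column $j$ gives
$$\prod_iM_0(x_iy_j)^{c_i}\in\overline{\mathbb K},$$
with finitely many nonzero integers $c_i$ and $c_1>0$. As $y_j$ is transcendental over $\mathbb K$, the rational function $y\mapsto\prod_iM_0(x_iy)^{c_i}$ is constant.

Suppose $M_0$ has a zero or pole outside $\{0,\infty\}$. Let $u$ be one of largest modulus, and take the smallest $x_i$ with $c_i\ne0$. At $y=u/x_i$, only the $i$-th factor has a zero or pole. This contradicts constancy. ∎

**Proof of Theorem 1.** Write $P_\vartheta=pP+(1-p)N$ and $N_\vartheta=qP+(1-q)N$. Then $p>q$, because $P_\vartheta-N_\vartheta$ and $P-N$ are both positive multiples of $U-U'$. With $r=dP/dN$, the new likelihood ratio is
$$M(r)=\frac{pr+1-p}{qr+1-q}.$$
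Its logarithm is discrete. The convolution factors of a discrete law are discrete, and its atoms are the sums of theirs. By Lemma 1, $M(V)$ is therefore a product set as in Lemma 2. That lemma and $p>q$ give $(p,q)=(1,0)$, proving (i).

In (ii), $V$ has no extreme element. A nonzero affine function that is nonnegative on $V$ is then positive on $V$. Hence $P_\vartheta\sim N\sim N_\vartheta$ for all feasible $\vartheta$. ∎

**Lemma 3.** *The map $T$ is continuous. Moreover, $T(\vartheta,\pi_1,\pi_2)=\pi(U,U')$ holds exactly when $\vartheta$ is feasible and $\pi(P_\vartheta,N_\vartheta)$ is the standard measure of the product of the two views.*

*Proof.* Standard measures form the compact set of laws on $[0,1]$ with mean $1/2$. They are characterized by the integrals
$$\int\psi(dP,dN)=2\int\psi(t,1-t)\,d\pi(t),$$
where $\psi$ is continuous and positively homogeneous of degree one on $\mathbb R^2$. For a product, this integral equals $4\iint\psi\big(t_1t_2,(1-t_1)(1-t_2)\big)\,d\pi_1d\pi_2$. Mixing composes $\psi$ with a matrix that depends continuously on $\vartheta$. This proves continuity and the "if" direction.

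Conversely, the equality forces $\theta>\theta'$, since $U\ne U'$. Composing $\psi$ with the inverse matrix shows that $(P_\vartheta,N_\vartheta)$ and the product have the same integrals. Taking for $\psi$ the sum of the negative parts gives feasibility. ∎

**Proof of Theorem 2.** Let $C_k$ be the set of quadruples for which $\pi(U,U')=T(\vartheta,\pi_1,\pi_2)$, with $|\vartheta-\vartheta^*|\ge1/k$ and both factors having total variation separation at least $1/k$. Testing with Lipschitz $\psi$ shows that $\pi(U,U')$ is continuous in the quadruple. By Lemma 3 and compactness, $C_k$ is closed. It contains no quadruple satisfying Theorem 1(ii).

Such quadruples are dense, by the following construction.

1. Perturb so that $p_i\ne n_i$. Mix each density slightly with the other, so that $p_i/n_i$ is bounded above and below on their common support.
2. Round this ratio to a positive function $r_i$ with finitely many values.
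3. On infinitely many disjoint sets of positive mass and small total mass, change $r_2$ so that it remains bounded but attains neither its supremum nor its infimum. Move its values slightly to make the pair generic.
4. Multiply $n_i$ by two constants, on $\{p_i>n_i\}$ and its complement, so that $n_i$ and $r_in_i$ both have mass one.

Since $p_i\ne n_i$, the linear system in step 4 tends to a nonsingular one as the errors in steps 2 and 3 vanish. The constants therefore tend to one.

Thus each $C_k$ is nowhere dense. The conditions $p_i\ne n_i$ are open and dense, and Baire's theorem concludes the proof. ∎

**Proof of Theorem 3.** The regression function is $dU/d(U+U')$. Its estimate is $L^1$-consistent by Stone's theorem, so $d_W(\hat\pi,\pi(U,U'))\to0$ in probability. By compactness and Lemma 3, $d_W(T(\vartheta,\pi_1,\pi_2),\pi(U,U'))$ is bounded away from zero when $\pi_1,\pi_2\in\mathcal K$ and $\vartheta$ lies outside a neighbourhood of $\vartheta^*$. It vanishes at the truth. ∎

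### A.2 Proof for differentiable encoders

**Proof of Theorem 7.** Fix a global minimum $c_{00}$ and a global maximum $c_{11}$ of $R$. For a pair as in the theorem, put
$$p=\alpha_+R+1-\alpha_+,\qquad n=\alpha_-R+1-\alpha_-.$$
Both are positive, and $L=\log(p/n)$ satisfies $dL/dR=(\alpha_+-\alpha_-)/(pn)>0$.

In product coordinates, $L=L_1+L_2$ with both terms nonconstant. Exchanging coordinates between $c_{00}$ and $c_{11}$ gives two further critical points $c_{01},c_{10}$, where $R$ lies strictly between its extremes. Write
$$\chi(\psi)=\frac{\psi(c_{00})\psi(c_{11})}{\psi(c_{01})\psi(c_{10})}.$$
Additivity of $L$ gives $\chi(p)=\chi(n)$.

Let $u'$ be the density of $U'$ in a chart. At a critical point, $\kappa=u'/|\det\nabla^2R|^{1/2}$ does not depend on the $C^2$ chart. Neither does
$$nu'/|\det\nabla^2L|^{1/2}=(\alpha_+-\alpha_-)^{-d/2}\,\kappa\,n\,(pn)^{d/2}.$$
In product coordinates the left side factorizes, so its $\chi$ equals one. Hence $\alpha_+$ and $\alpha_-$ both solve
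$$\chi(\alpha R+1-\alpha)=\chi(\kappa)^{-1/(d+1)}.$$
After clearing denominators, this equation has degree at most two. It is not an identity, since that would force $\{R(c_{00}),R(c_{11})\}=\{R(c_{01}),R(c_{10})\}$. Thus the set $\{c_{01},c_{10}\}$ determines $\vartheta$, proving (i).

For (ii), the critical values of each candidate's likelihood ratio form the product set of those of its views. The proof of Theorem 1(i) applies, with critical values in place of atoms. ∎

## B THE FACTORIZATION THEOREM

Constants may depend on $f$, $m$ and an upper bound for the parameter $\eta$ introduced below. They do not depend on $\epsilon$ unless subscripted.

### B.1 Zeros of the Laplace transform

Under (LN), let $W=W(vs)$ be the principal solution of $We^W=vs$, and define
$$\Phi(s)=c\sqrt{2\pi v/W}\,\exp\Big(-\beta W-\frac{W^2+2W}{2v}\Big).$$
Define $\check\Phi$ likewise for $\check f$. For large $s$ with $|\arg s|\le3\pi/4$, we have $\operatorname{Re}W\sim\log|s|$, $\operatorname{Im}W=\arg s+o(1)$, and
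$$s\frac{dW}{ds}=1+O(1/W),\qquad s\frac{d}{ds}\log\Phi=-\frac Wv+O(1).\tag{1}$$

**Lemma 4.** *There are $K\ge0$, $C_0>0$ and a real function $\rho$ on $[0,\infty)$, with $\rho(0)=0$ and*
$$|\rho(t)-\rho(t')|\le K\Big|\log\frac{1+t}{1+t'}\Big|,$$
*such that $F$ has a zero within $C_0$ of $\rho(t)+it$ for every large $t$. Under (P), $K=0$. Under (LN), $F/\Phi\to1$ and $\check F/\check\Phi\to1$ as $\operatorname{Re}s-|\rho(|s|)|\to\infty$.*

*Proof under (P).* Otherwise there are $t_n\to\infty$ with no zero within distance $n$ of $it_n$. By Montel's theorem, a subsequence of $(z+it_n)^bF(z+it_n)$ converges to an entire function $E$ with $|E(z)|\le C\max(1,e^{-\ell\operatorname{Re}z})$. By (P), $|E(x)|$ has a positive limit as $x\to+\infty$, and $e^{\ell x}|E(x)|$ has one as $x\to-\infty$. By Hurwitz's theorem $E$ has no zeros, so $E(z)=e^{az+a'}$. This contradicts the two limits.

*Proof under (LN).* We use the standard saddle point of the lognormal transform (cf. Asmussen et al., 2016). Fix a small $r_0>0$. Integrating $f(x)e^{-sx}$ along the ray $x=e^{-W-u}$, from $0$ to modulus $r_0$, gives
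$$c\,e^{-\beta W-(W^2+2W)/(2v)}\int_{-\operatorname{Re}W-\log r_0}^\infty e^{-\frac Wv(e^{-u}+u-1)-\frac{u^2}{2v}-\beta u}\,\varphi(e^{-W-u})\,du.$$
Here $\varphi$, the ratio of $f$ to its asymptotic form, is bounded and tends to $1$ at $0$. Rescale $u$ by $(\operatorname{Re}W)^{-1/2}$ and use $e^{-u}+u-1\ge c'\min(u^2,|u|)$. Dominated convergence shows that the expression is $\Phi(s)(1+o(1))$, uniformly for $|\arg s|\le3\pi/4$.

If $|\arg s|\le\pi/4$, continue the contour along an arc to $r_0$ and then along $[r_0,\ell]$. These parts contribute $O(e^{-c'|s|})$, so $F\sim\Phi$.

Now let $\pi/4\le\arg s\le3\pi/4$ and $\operatorname{Re}s\ge-C\log|s|$, for any fixed $C$. Deform $[0,\ell]$ into the lower half-plane, using the ray above, the corresponding ray at $\ell$, and the segment joining their ends. On that segment $\operatorname{Re}(sx)\ge c'|s|$. Hence
$$F(s)=\Phi(s)\big[1+o(1)+e^{-\ell s-\Psi(s)}(1+o(1))\big],\tag{2}$$
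where $\Psi(s)=\log\Phi(s)-\log\check\Phi(-s)$.

By (1), $W(vs)-W(-vs)=O(1)$, and so $\Psi'(s)=O(1/s)$ in this sector. Fix a large $t_0$. Set $\rho(t)=-\operatorname{Re}(\Psi(it)-\Psi(it_0))/\ell$ for $t\ge t_0$, and $\rho=0$ below $t_0$. This function has the required regularity, and $\operatorname{Re}\Psi(s)=-\ell\rho(|s|)+O(1)$. The two limits follow from (2), conjugation and reflection.

Finally, at $s=\rho(t)+it+z$, the bracket in (2) equals $1+\gamma_te^{-\ell z}+o(1)$, locally uniformly in $z$, with $|\gamma_t|$ bounded above and below. Hurwitz's theorem gives a zero with $z$ bounded. ∎

### B.2 Construction of the factors

**The model density.** For $\eta\ge0$, put $A=1+2\eta$, and let $g_0$ be the density proportional to $\sin^{2\eta}(\pi x)$ on $(0,1)$. By Cauchy's beta integral, its Laplace transform is
$$B(w)=\frac{e^{-w/2}\,\Gamma(1+\eta)^2}{\Gamma(1+\eta+\frac{iw}{2\pi})\Gamma(1+\eta-\frac{iw}{2\pi})}=e^{-w/2}\prod_{j\ge1}\Big(1+\frac{w^2}{4\pi^2(j+\eta)^2}\Big).$$
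The reflection and Stirling formulas give, for large $w$ with $\operatorname{Im}w\ge0$,
$$B(w)=(2\pi)^{2\eta}\Gamma(1+\eta)^2\,w^{-A}\big(1-e^{2\pi i\eta-w}\big)\big(1+O(1/w)\big).\tag{3}$$
Consequently, on $\operatorname{Re}w>0$,
$$c\min(1,\operatorname{Re}w)\le(1+|w|)^A|B(w)|\le C.$$
Also $|B(w)|\ge c$ for $|w|\le\pi$.

Define $Q(\xi,w)=B(\xi w)/B(\xi)$, with $Q(0,w)=1$ and $Q(\infty,w)=w^{-A}$. This function is nonzero and jointly continuous in $\eta\geq0$, $\xi\in[0,\infty]$ and $\operatorname{Re}w>0$. For $\operatorname{Re}w\ge1/2$, the bounds above yield
$$|Q(\xi,w)|\ge c|w|^{-A}\quad(\xi\ge0),\qquad |Q(\xi,w)|\le C|w|^{-A}\quad(\xi\ge1).\tag{4}$$
For the first bound with $\xi<1$, treat $|\xi w|\le\pi$ separately, and otherwise use $\xi^{A-1}\le1$.

**Selection of zeros.** Let $\epsilon$ be small and $\tau_j=2\pi(j+\eta)/\epsilon$ for $j\ge1$. By Lemma 4, choose zeros $\lambda_j=\rho(\tau_j)+i\tau_j+O(1)$ of $F$. Put $\tilde\tau_j=\operatorname{Im}\lambda_j$ and
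$$G(s)=e^{-\epsilon s/2}\prod_{j\ge1}\frac{(s-\lambda_j)(s-\bar\lambda_j)}{\tilde\tau_j^2}.$$
The $j$-th factor equals $1+(s-\operatorname{Re}\lambda_j)^2/\tilde\tau_j^2$, so $G$ is entire and positive on $\mathbb R$.

Applying Lemma 4 at the heights $\tau_j+3C_0,\dots,\tau_j+3mC_0$ gives $m$ disjoint sequences of this kind, and hence functions $G_1,\dots,G_m$. The quotient $H=F/(G_1\cdots G_m)$ is entire. Below, $G$ denotes any one of the $G_i$.

The next estimate is in the spirit of the perturbation theory of sine-type functions (Levin and Ostrovskii, 1979). Write
$$s^\circ=s-\rho(|s|),\qquad\Delta=\operatorname{dist}(s^\circ,\{\pm i\tau_j\}),\qquad\omega(t)=-\frac{\epsilon\rho(t)}2+2\sum_{\tau_j\le4t}\log\frac{\tau_j}{\tilde\tau_j}.$$
Since $\log(\tau_j/\tilde\tau_j)=O(\epsilon/j)$, we have $\omega(1)=O(\epsilon)$ and
$$|\omega(t)-\omega(\sigma)|\le C\epsilon\big(1+\log(t/\sigma)\big)\qquad(t\ge\sigma\ge1).\tag{5}$$

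**Lemma 5.** *There is $C_1$ such that, whenever $|s|\ge C_1$ and $\Delta\ge C_1$,*
$$G(s)=B(\epsilon s^\circ)\exp\Big(\omega(|s|)+O\big(\Delta^{-1}+\epsilon\log(2+|s|/\Delta)\big)\Big).$$

*Proof.* For large $C_1$ we have $|s|/2\le|s^\circ|\le2|s|$. Put $D_j=1+|\log(\tau_j/|s|)|$, so that $\lambda_j-\rho(|s|)-i\tau_j=O(D_j)$. The exponential prefactors contribute $e^{-\epsilon\rho(|s|)/2}$ to $G(s)/B(\epsilon s^\circ)$. We compare the products term by term.

For $\tau_j\le4|s|$, the ratio of the $j$-th factors is
$$\frac{\tau_j^2}{\tilde\tau_j^2}\prod_\pm\Big(1+O\Big(\frac{D_j}{|s^\circ\mp i\tau_j|}\Big)\Big),$$
and each error is below $1/2$ when $C_1$ is large.

When $\tau_j\le|s|/4$, the denominators are at least $|s|/4$. These errors sum to $O(\epsilon)$, by the inequality $\sum_{j\le n}(1+\log(n/j))\le2n$ with $n=\epsilon|s|/(2\pi)$.

When $|s|/4<\tau_j\le4|s|$, we have $D_j=O(1)$. As the $\tau_j$ have spacing $2\pi/\epsilon$, these errors sum to at most
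$$\frac C\Delta+C\epsilon\int_0^{5|s|}\frac{dy}{\Delta+y}.$$

For $\tau_j>4|s|$, we have $|1+(s^\circ/\tau_j)^2|\ge3/4$ and
$$(s-\operatorname{Re}\lambda_j)/\tilde\tau_j=s^\circ/\tau_j+O(D_j/\tau_j).$$
The ratio of the factors is therefore $1+O(|s|D_j^2/\tau_j^2)$. These error bounds decrease in $j$. The first is $O(1/\tau_1)=O(\epsilon)$, and comparison with an integral bounds the remaining sum by $O(\epsilon)$. ∎

**Inversion and support.** Under (LN), fix $\eta=k$. Under (P), take $0<\eta<(b-2)/4$, to be reduced later.

On every right half-plane, $|F(s)|\le C(1+|s|)^{-b}$. Under (P) this follows from the bounds on $F$ and $\check F$. Under (LN) it holds for every $b$, since Cauchy's estimates give $f\in C_c^\infty(\mathbb R)$.

The set $\{\Delta<C_1\}$ lies in discs of a fixed radius $C_2$ around the points $\rho(\tau_j)\pm i\tau_j$. These discs are disjoint for small $\epsilon$. For large $s$ outside them with $\operatorname{Re}s\ge-2C_2$, Lemma 5, (3) and (5) give
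$$c_\epsilon|s|^{-A-C\epsilon}\le|G(s)|\le C_\epsilon|s|^{-A+C\epsilon}.$$
Applying the maximum principle to $G$ and $H$ in the discs, we obtain on $\operatorname{Re}s\ge0$
$$|G(s)|\le C_\epsilon(1+|s|)^{-A+C\epsilon},\qquad|H(s)|\le C_\epsilon(1+|s|)^{mA-b+C\epsilon}.\tag{6}$$
For small $\epsilon$, both exponents are below $-1$, and under (LN) they are below $-k-1$. For $H$, the threshold on $\epsilon$ is uniform in the allowed $\eta$.

The inverse transforms $g$ and $h$ of $G$ and $H$ along the imaginary axis are thus real and continuous, and are $C^k$ under (LN). Moving the line to the right shows that they vanish for $x\le0$.

The functions $e^{-\epsilon s}G(-s)$ and $e^{-(\ell-m\epsilon)s}H(-s)$ come from the same construction applied to $\check f$, with $-\rho$ in place of $\rho$. Hence $g$ and $h$ are supported in $[0,\epsilon]$ and $[0,\ell-m\epsilon]$, and $f=g_1*\dots*g_m*h$.

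### B.3 Positivity of the factors

**Proof of Theorem 4.** By the same reflection, it suffices to prove $g>0$ on $(0,\epsilon/2]$ and $h>0$ on $(0,\ell/2]$. By (6), we may invert along the contour
$$\Gamma_\sigma:\quad s=\sigma+i\sigma t+K\log(1+|t|),\qquad t\in\mathbb R.$$
Indeed, $|e^{sx}|=e^{\sigma x}(1+|t|)^{Kx}$ there. The last factor is harmless because $x\le\epsilon$ for $g$, while for $h$ either $K=0$ or $b$ is arbitrary.

For $\sigma$ at least a large constant $\sigma_0$, the points of $\Gamma_\sigma$ satisfy
$$\operatorname{Re}s-|\rho(|s|)|\ge\sigma-K\log(3\sigma)\ge\sigma/2.$$
Thus $\Delta\ge\sigma/2$, and Lemma 5 and (5) give
$$G(s)=e^{\omega(\sigma)}B(\epsilon\sigma)\;Q(\epsilon\sigma,s^\circ/\sigma)\;e^{O(1/\Delta+\epsilon\log(2+|t|))}.\tag{7}$$
The first two factors are positive and independent of $t$. As $\sigma\to\infty$, both $s/\sigma$ and $s^\circ/\sigma$ tend to $1+it$, and $ds/\sigma=(i+O(1/\sigma))\,dt$.

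*Positivity of $g$.* Fix $\eta>0$. Suppose $g(x)\le0$ along a sequence with $\epsilon\to0$ and $0<x\le\epsilon/2$. Take $\sigma=1/x$, and pass to a subsequence on which $\epsilon\sigma\to\xi\in[2,\infty]$. By (4), (7) and dominated convergence,
$$\frac{x\,g(x)}{e^{\omega(\sigma)}B(\epsilon\sigma)}\longrightarrow\frac1{2\pi i}\int_{\operatorname{Re}w=1}Q(\xi,w)e^w\,dw.$$
The integrands are bounded by $C(1+|t|)^{-A+C\epsilon}$, and $A>1$. The limit equals $g_0(1/\xi)/(\xi B(\xi))$ for finite $\xi$, and $1/\Gamma(A)$ for $\xi=\infty$. Both are positive, a contradiction.

*Positivity of $h$.* Suppose $h(x)\le0$ along a sequence with $\epsilon\to0$ and $0<x\le\ell/2$. Under (P), let also $\eta\to0$ along the sequence. Pass to a subsequence on which $x\to x_*$.

**Case 1: $x_*>0$.** Fix $\sigma=\sigma_0$. At each point of $\Gamma_\sigma$ we have $\Delta\to\infty$, so $G\to1$ by (7). Moreover, $1/|G|\le C(1+|t|)^{A+C\epsilon}$ by (4). Dominated convergence gives $h(x)\to f(x_*)>0$.

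**Case 2: $x_*=0$, under (P).** Take $\sigma=1/x$, and assume $\epsilon\sigma\to\xi\in[0,\infty]$. With $w=1+it$, we have $F(\sigma w)/F(\sigma)=w^{-b}(1+o(1))$ uniformly. By (4) and (7), the normalized integrands are bounded by $C|w|^{A-b+C\epsilon}$, where $A\to1$ and $b>2$.

At $\eta=0$ we have $B(w)=(1-e^{-w})/w$. For $0<\xi<\infty$, a positive multiple of $h(x)$ therefore converges to
$$\frac1{2\pi i}\int_{\operatorname{Re}w=1}w^{1-b}\frac{1-e^{-\xi}}{1-e^{-\xi w}}e^w\,dw=\frac{1-e^{-\xi}}{\Gamma(b-1)}\sum_{j\ge0}(1-j\xi)_+^{b-2}>0.$$
For $\xi=0$ and $\xi=\infty$, the limits are $1/\Gamma(b)$ and $1/\Gamma(b-1)$.

**Case 3: $x_*=0$, under (LN).** Put $a=v^{-1}\log(1/x)\to\infty$ and $\sigma=a/x$, so that $W(v\sigma)=va$. Write $w=s/\sigma$. Integrating (1) along $\sigma w^u$, $0\le u\le1$, gives
$$\log\frac{\Phi(\sigma w)}{\Phi(\sigma)}=-a\log w-\frac{1+o(1)}{2v}(\log w)^2+O(|\log w|).$$
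Here $|w|\ge1$ and $|\arg w|\le\pi/2$. By Lemma 4, $F(s)/F(\sigma)=w^{-a}E$ on $\Gamma_\sigma$, where $E$ is uniformly bounded and $E\to1$ when $w\to1$.

By (7), a positive multiple of $h(x)$ therefore equals
$$\frac{\sqrt a}{2\pi}\int_{\mathbb R}e^{a(w-1-\log w)}\,\tilde E(t)\,dt,\qquad|\tilde E(t)|\le C(1+|t|)^{mA+1}.$$
Moreover, $\tilde E(t)\to1$ whenever $t\to0$ along the sequence. This uses the continuity of $Q$ for $\xi\in[0,\infty]$ and the identity $Q(\xi,1)=1$.

Substitute $t=u/\sqrt a$. Since $w-1=(i+O(1/\sigma))t$, the integrand tends to $e^{-u^2/2}$. We also have $|w|^2\ge1+t^2$ and $|e^{a(w-1)}|=(1+|t|)^{Kx}$. For large $a$, the integrand is thus bounded by
$$C(1+u^2/a)^{-a/4}\le C/(1+u^2/4).$$
The limit is $1/\sqrt{2\pi}>0$.

Each case gives a contradiction. Hence $h>0$ for all small $\epsilon$ under (LN), and for all small $\epsilon$ and $\eta$ under (P). Fix such an $\eta>0$, and reduce $\epsilon$ until every $g_i$ is positive as well. Normalizing the factors to mass one completes the proof. ∎

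## C NON-IDENTIFIABILITY WITH SMOOTH DATA

### C.1 Proof for Gaussian classes

**Proof of Theorem 5.** The true score $Z$ has law $\mathcal N(-v/2,v)$ under $N$, for some $v>0$. Write $P_\vartheta=pP+(1-p)N$ and $N_\vartheta=qP+(1-q)N$. Since $Z$ is unbounded in both directions, reducibility means $0<q<p<1$.

Put $a=p/(1-p)$, $a'=q/(1-q)$ and $\ell=\log(a/a')$. Up to an additive constant, the new score is
$$x=\log\frac{1+ae^Z}{1+a'e^Z}\in(0,\ell).$$
The inverse function is
$$z(x)=\log\frac{e^x-1}{a-a'e^x}=\log x-\log(\ell-x)+\zeta(x),$$
where $\zeta$ is holomorphic near $[0,\ell]$ and real on it. Under $N_\vartheta$, the density of $x$ is
$$f(x)=(2\pi v)^{-1/2}\big(qe^{z(x)}+1-q\big)\,e^{-(z(x)+v/2)^2/(2v)}\,z'(x).$$
At $0$ we have $z(x)=\log x+\mathrm{const}+O(x)$. At $\ell$ we have $z(x)=-\log(\ell-x)+\mathrm{const}+O(\ell-x)$. Thus $f$ satisfies (LN), and Theorem 4 gives $f=f_1*\dots*f_d$ with $C^k$ factors.

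Let $g,h\in C^k(\mathbb R)$ be densities positive exactly on $(0,\ell_1)$ and $(0,\ell_2)$. Consider the map
$$(x_1,x_2)\mapsto\Big(x_1+x_2,\ \frac{\int_{-\infty}^{x_1}g(t)h(x_1+x_2-t)\,dt}{(g*h)(x_1+x_2)}\Big).$$
It is a $C^k$ bijection from $(0,\ell_1)\times(0,\ell_2)$ onto $(0,\ell_1+\ell_2)\times(0,1)$. Its Jacobian has modulus $g(x_1)h(x_2)/(g*h)(x_1+x_2)>0$. It is therefore a diffeomorphism carrying $g\otimes h$ to $(g*h)\otimes\mathrm{Unif}$.

After an affine change of coordinates, $X$ consists of $Z$ and $d-1$ standard normal variables, all independent under both true classes. Replace $Z$ by $x$, and transform the other coordinates to uniforms. Then apply the inverse of the map above $d-1$ times.

The resulting coordinates have law $\bigotimes_jf_j$ under $N_\vartheta$, and their sum is $x$. Since $dP_\vartheta/dN_\vartheta\propto e^x$, they are also independent under $P_\vartheta$, with densities proportional to $e^{x_j}f_j(x_j)$. Exponential tilting strictly increases each mean. ∎

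### C.2 Proof for closed manifolds

**Proof of Theorem 6.** As in Appendix A.2, the score $L$ of a reducible pair is a smooth function of $R$ with positive derivative, so it is Morse. Translate it to have range $[0,\ell]$. Put $b=d/2>2$ and $F(s)=\int e^{-sL}dN_\vartheta$, and let $s=\sigma+i\tau$ with $\sigma\ge0$ and $|s|\geq1$.

Use a partition of unity to isolate the global minima. Near each of them, a Morse chart gives $L=|y|^2$. By Parseval's formula, its contribution is
$$\int e^{-s|y|^2}a(y)\,dy=(\pi/s)^{b}\int\hat a(\xi)e^{-\pi^2|\xi|^2/s}\,d\xi=(\pi/s)^b\big(a(0)+O(1/s)\big),$$
where $a\in C_c^\infty$ and $a(0)>0$.

On the support of the remaining part, $L\ge c>0$. Absorb $e^{-\sigma L}$ into the amplitude, whose derivatives of each fixed order are then $O(e^{-c\sigma/2})$. An oscillatory integral with Morse phase is bounded by $(1+|\tau|)^{-d/2}$ times a fixed $C^j$ norm of its amplitude, up to a constant (Hörmander, 1983, Theorems 7.7.1 and 7.7.5). This part is therefore $O(e^{-c\sigma/4}|s|^{-b})$. The same argument applies to $\ell-L$, which proves (P).

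In particular, $L$ has a continuous density $f$. Each interior level set separates $\mathcal X$, so it is infinite and contains a regular point. Hence $f>0$ on $(0,\ell)$, and Theorem 4 shows that $f$ is a convolution of two densities.

By the coarea formula, almost every conditional law given $L$ has a density on a hypersurface, and so is atomless. Lemma 1 provides the encoder. ∎
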